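# Stabilization of nonautonomous reaction–diffusion equations with distributed input delays: the critical spread

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linear reaction–diffusion equations with a known, bounded, time-dependent reaction coefficient $a$ are considered. The input is subject to a known delay, distributed over an interval $[\tau,\tau+h]$. Kunisch and Rodrigues have shown that a single delay of any length can be compensated. Here it is shown that the spread $h$ has a critical value. Fix any bounded Lipschitz domain of dimension at least two. Then all equations with $\partial_ta\ge-\gamma$ can be stabilized by decaying inputs, under all time-independent delay distributions, if and only if $\gamma h^2\le2\pi^2$. Up to this value, a predictor–observer feedback achieves any exponential rate with sufficiently many actuators and sensors, whose numbers do not depend on $\tau$. Beyond it, an analytic time-periodic coefficient and a two-point distribution are constructed for which no choice of actuators and feedback succeeds. For arbitrary known time-varying delays, $\gamma h^2<\frac{16}9\pi^2$ is sufficient. In dimension one no condition on $\gamma$ or $h$ is needed.

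## 1. Introduction

A known constant input delay is no obstacle to the stabilization of a nonautonomous parabolic equation. Kunisch and Rodrigues [9, Thms. 4.2 and 5.1] prove this for every delay $\tau$ and in every space dimension, by combining a predictor with a Luenberger observer.

Often an input does not arrive all at once. It may travel along several paths, the delay may vary in time, or its value may be held constant over a time step, as in the simulations of [9, Sect. 7]. We ask how far the result of [9] extends to such delays. We consider

$$\dot y+Ay+ay=Bu^{[\varrho]},\quad y(0)=y_0,\qquad u^{[\varrho]}(t):=\int u(t-\theta)\,\varrho_t(\mathrm d\theta).\tag{1.1}$$

Here $A=-\nu\Delta+\mathbf 1$ in $\Omega\subset\mathbb R^d$, the coefficient $a=a(x,t)$ is bounded, and $B$ represents a finite number of actuators. Each $\varrho_t$ is a probability measure on $[\tau,\tau+h]$, and we call $h$ the *spread*. As in [9], the coefficient and the delay are known in advance.

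### 1.1. On the novelties

The answer depends on how fast the reaction can become destabilizing. We measure this by the one-sided bound $\partial_ta\ge-\gamma$. For every domain, every $\nu>0$, and every $\tau\ge0$, we prove the following.

| Dimension | Delay | Always stabilizable, at any rate | Counterexample |
|---|---|---|---|
| $d\ge2$ | time-independent distribution | $\gamma h^2\le2\pi^2$ | $\gamma h^2>2\pi^2$ |
| $d\ge2$ | arbitrary | $\gamma h^2<\frac{16}9\pi^2$ | $\gamma h^2>2\pi^2$ |
| $d\ge2$ | hold of period $h$ | $\gamma h^2\le2\pi^2$ | $\gamma h^2>8\pi^2$ |
| $d=1$ | arbitrary | no condition | none |

The first line is exact, while a gap remains in the next two. The size of $a$ affects the number of actuators, but not these conditions. The counterexamples satisfy all the assumptions of [9], and they persist even if the control may act freely in all of $\Omega$. There is no obstruction for autonomous equations ($\gamma=0$) or for $d=1$. It appears only when the two features emphasized in [9], time-dependent coefficients and higher dimension, are present together.

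In finite dimensions, distributed input delays are treated by Artstein [3]. For autonomous systems, stabilizability fails when an unstable eigenvalue is a zero of the Laplace transform of the delay distribution (Olbrot [13]). Pathological sampling [7] is a similar effect. Both require nonreal eigenvalues, whereas $A+a(t)$ is symmetric at each time.

For parabolic equations with time-independent coefficients, arbitrary sampling periods are allowed in [11], and sufficiently small variations of the delay in [10]. We are not aware of an earlier threshold of the above kind for nonautonomous parabolic equations. The threshold in [9, Sect. 3] has a different nature, since it concerns static feedback and is removed by the predictor.

### 1.2. Averaging and rotating adjoint states

An input acts on an adjoint state $p$ only through averages of $p$ over time windows of length $h$. Such an average can vanish only if $p/|p|_H$ travels a distance of at least $\pi$ on the unit sphere. On the other hand, the long-time mean square speed of $p/|p|_H$ is at most $\gamma/2$ for the relevant adjoint states. Comparing $\pi^2/h^2$ with $\gamma/2$ gives the critical value.

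Several ingredients are classical. The spherical argument is that of Fenchel's theorem [6], which Yorke [16] used to bound periods of solutions of ordinary differential equations. The speed estimate comes from logarithmic convexity [1], and in dimension one we use the zero number [2]. The passage from a weak observability inequality to a feedback follows [15] (see [12] for sampled inputs). Rotating and subharmonic behavior in time-periodic scalar parabolic equations goes back to [4, 5], and potential wells are used in [14] to transfer constructions to arbitrary domains. Our example needs, in addition, a rotating profile that is extremal for the speed estimate.

### 1.3. Contents

Section 2 contains the assumptions and two lemmas on adjoint states. The counterexample is given in Section 3, with one convergence proof deferred to the Appendix. The feedback is constructed in Section 4, where the exact threshold is stated as Corollary 4.3. An observer is added in Section 5. Section 6 verifies the assumption on actuators and sensors, and Section 7 lists what remains open.

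## 2. Assumptions and auxiliary results

Let $\Omega$ be a bounded Lipschitz domain and let $H=L^2(\Omega)$. We set $V=H^1_0(\Omega)$ for Dirichlet conditions and $V=H^1(\Omega)$ for Neumann conditions, with $|z|_V^2=\langle Az,z\rangle_{V',V}$. Inputs are locally bounded Borel functions vanishing for $t<0$. Throughout, $h>0$ and $\omega:=\pi/h$.

**Definition 2.1.** A *delay law* is a family $\varrho=(\varrho_t)_{t\ge0}$ of probability measures on $[\tau,\tau+h]$ such that $t\mapsto\varrho_t(E)$ is Borel for each Borel set $E$. It is *$h$-periodic* if $\varrho_{t+h}=\varrho_t$ for all $t$.

Every Borel point delay $\theta(t)\in[\tau,\tau+h]$ defines a law $\varrho_t=\delta_{\theta(t)}$. Time-independent laws are $h$-periodic. So is the *hold of period $h$*, given by $\theta(t)=\tau+((t-\tau)\bmod h)$.

**Definition 2.2.** The pair $(a,\varrho)$ is *stabilizable* if there are $m$ and $B\in\mathcal L(\mathbb R^m,H)$ such that, for each $y_0\in H$, some input gives $y(t)\to0$ and $u(t)\to0$ in (1.1).

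### 2.1. Assumptions

**Assumption 2.3.** We have $a\in L^\infty(\Omega\times\mathbb R_+)$, with $|a|\le R$ and $\partial_ta\ge-\gamma$ in the sense of distributions. Here $\gamma\in[0,\infty]$, and $\gamma=\infty$ imposes no restriction.

**Assumption 2.4.** One of the following holds:

- (a) $\gamma h^2\le2\pi^2$ and $\varrho$ is $h$-periodic;
- (b) $\gamma h^2<\frac{16}9\pi^2$;
- (c) $d=1$.

For $\Gamma>0$, the set $\mathcal S_\Gamma:=\{z\in V: |z|_H=1,\ |z|_V\le\Gamma\}$ is compact in $H$.

**Assumption 2.5.** Sequences of operators $B_M\in\mathcal L(\mathbb R^{m_M},H)$ and $W_S\in\mathcal L(H,\mathbb R^{s_S})$ are given. For each $\Gamma$, the operators $B_M^*$ and $W_S$ have no zero on $\mathcal S_\Gamma$ once $M$ and $S$ are large enough.

### 2.2. Auxiliary results

Let $U(t,s)$ be the evolution operator of the free dynamics. The adjoint states $p(t)=U(T,t)^*z$ solve

$$\dot p=Ap+ap\quad\text{on }(0,T),\qquad p(T)=z.\tag{2.1}$$

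The usual energy estimate gives, for $0\le s\le t\le T$,

$$|U(t,s)|_{\mathcal L(H)}\le \mathrm e^{R(t-s)},\qquad |p(s)|_H\le \mathrm e^{R(t-s)}|p(t)|_H,\qquad |p|_{L^2((0,T);V)}\le C_{R,T}|z|_H.\tag{2.2}$$

In particular, $p$ never vanishes if $p(0)\ne0$.

**Lemma 2.6.** *Let Assumption 2.3 hold with $\gamma<\infty$, and let $t\mapsto a(t)\in L^\infty(\Omega)$ be smooth. Let $p$ solve (2.1) with $p(0)\neq0$, and set $e:=p/|p|_H$ and $\Lambda:=|e|_V^2+(ae,e)_H$. Then $\Lambda\ge-R$, $\frac{\mathrm d}{\mathrm dt}\log|p|_H=\Lambda$, $\dot e=Ae+(a-\Lambda)e$, and*

$$\Lambda(s)+2\int_s^t|\dot e|_H^2\le\Lambda(t)+\gamma(t-s),\qquad0\le s\le t<T.\tag{2.3}$$

*Proof.* By parabolic regularity, $p\in C^1([0,T);V)\cap C([0,T);\mathrm D(A))$. The first three claims follow directly. Since $(e,\dot e)_H=0$,

$$\dot\Lambda=2(Ae+ae,\dot e)_H+(e\,\partial_ta,e)_H\ge2|\dot e|_H^2-\gamma.\qquad\square$$

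Let $e$ be an absolutely continuous curve on the unit sphere of $H$, and let $J$ be a compact interval. We define

$$\mathfrak d(J):=\min\Big\{\Big|\int_Je\,\mathrm d\mathfrak m\Big|_H:\ \mathfrak m\text{ is a probability measure on }J\Big\}.$$

The angle between two points of the curve is at most the length of the arc between them. Taking the scalar product with the point that halves the length of $e|_J$, we obtain

$$l:=\int_J|\dot e|_H\le\pi\quad\Longrightarrow\quad\mathfrak d(J)\ge\cos(l/2).\tag{2.4}$$

Thus $\mathfrak d([0,h])=0$ requires $\int_0^h|\dot e|_H^2\ge\pi^2/h$. For adjoint states this inequality is strict, in the following uniform sense.

**Lemma 2.7.** *For each $C_0$ there is an integer $n\ge1$, depending only on $(A,R,\gamma,h,C_0)$, with the following property. In the setting of Lemma 2.6, suppose that $s+2h<T$, $\Lambda(s+2h)\le C_0$, and $\mathfrak d([s,s+h+\frac hn])\le\frac1n$. Then*

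$$\int_s^{s+h}|\dot e|_H^2\ge\frac{\pi^2}h+\frac1n.$$

*Proof.* Suppose there is a counterexample $(a_n,e_n,\Lambda_n)$ for every $n$. After a translation, $s=0$. By (2.3), $\Lambda_n$ is uniformly bounded on $[0,2h]$, and $e_n$ is bounded in $L^\infty((0,2h);V)\cap H^1((0,2h);H)$.

Along a subsequence, $e_n\to e$ in $C([0,2h];H)$ and weakly in $H^1((0,2h);H)$, and $a_n-\Lambda_n\to\tilde a$ weakly-$*$ in $L^\infty$. The limit is a curve on the unit sphere with

$$\dot e=Ae+\tilde ae,\qquad\int_0^h|\dot e|_H^2\le\frac{\pi^2}h,\qquad\mathfrak d([0,h])=0.$$

Its length on $[0,h]$ is at most $\pi$ by the Cauchy–Schwarz inequality, and it equals $\pi$ by (2.4). Therefore $|\dot e|_H=\omega$ a.e. in $(0,h)$, and

$$(e(t),e(t'))_H\ge\cos\omega(t-t'),\qquad t,t'\in[0,h].$$

In particular, $(e(t),e(\frac h2))_H\ge\sin\omega t>0$ for $0<t<h$. A probability measure on $[0,h]$ annihilating $e$ is thus carried by $\{0,h\}$, so $e(h)=-e(0)$. Taking $t'=0$ and $t'=h$ now gives $(e(t),e(0))_H=\cos\omega t$. Hence $\phi_1:=e(0)$ and $\phi_2:=e(\frac h2)$ are orthonormal, and Bessel's inequality yields

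$$e(t)=\phi_1\cos\omega t+\phi_2\sin\omega t,\qquad t\in[0,h].$$

Since $e(t)\in\mathrm D(A)$ for a.e. $t$, we have $\phi_1,\phi_2\in\mathrm D(A)$. For a.e. $x$, the equation and continuity in $t$ give, for all $t\in[0,h]$,

$$|(\omega\phi_2-A\phi_1)\cos\omega t-(\omega\phi_1+A\phi_2)\sin\omega t|\le|\tilde a|_{L^\infty}|\phi_1\cos\omega t+\phi_2\sin\omega t|.$$

The right-hand side vanishes at some $t=t(x)$. The two coefficient vectors are then orthogonal to the same unit vector of $\mathbb R^2$, so their determinant vanishes:

$$\omega(\phi_1^2+\phi_2^2)+\phi_1A\phi_2-\phi_2A\phi_1=0\quad\text{a.e. in }\Omega.$$

Integrating and using the symmetry of $A$, we find $2\omega=0$, a contradiction. $\square$

## 3. Loss of stabilizability beyond the critical spread

We construct an adjoint state that changes sign after time $h$. A deep potential well isolates a pair of modes, and a rotating sawtooth turns them.

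**Lemma 3.1.** *Let $d\ge2$ and $\gamma h^2>2\pi^2$. There is a real-analytic function $a$ on $\mathbb R^d\times\mathbb R$, $h$-periodic in $t$ and with $\partial_ta\ge-\gamma$, such that $\dot p=Ap+ap$ has a solution on $\mathbb R$ with*

$$p(t+h)=-p(t)\ne0\quad\text{for all }t.$$

*If $\gamma h^2>\pi^3$, then we can also arrange that $|\partial_ta|\le\gamma$.*

*Proof.* We may assume that $0\in\Omega$.

*Step 1: the well.* For $\xi\in\mathbb R^d$, write $\xi_1+\mathrm i\xi_2=r\mathrm e^{\mathrm i\varphi}$ and $\xi'=(\xi_3,\dots,\xi_d)$. Set

$$Q(\xi):=r^2+4|\xi'|^2,\qquad\mathcal H:=-\Delta+Q-2d.$$

By the Hermite expansion, the kernel of $\mathcal H$ in $L^2(\mathbb R^d)$ is spanned by $F\cos\varphi$ and $F\sin\varphi$. Here $F$ is the multiple of $r\mathrm e^{-r^2/2-|\xi'|^2}$ normalized by $\int F^2=2$. Let $P$ be the orthogonal projection onto this kernel. With $\psi:=\varphi-\omega t$, the functions

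$$\phi_1(t):=F\cos\psi,\qquad\phi_2(t):=F\sin\psi$$

form an orthonormal basis of the kernel, and

$$\dot\phi_1=\omega\phi_2,\qquad\dot\phi_2=-\omega\phi_1,\qquad\phi_i(t+h)=-\phi_i(t).\tag{3.1}$$

*Step 2: the rotating profile.* For $\delta>0$, set

$$Z:=\frac{(\xi_1+\mathrm i\xi_2)^2\mathrm e^{-2\mathrm i\omega t}}{\delta+r^2}=b\,\mathrm e^{2\mathrm i\psi},\qquad b:=\frac{r^2}{\delta+r^2}<1.$$

With $\Psi(Z):=-\log(1-Z)$, define

$$w(\xi,t):=-\operatorname{Im}\Psi(Z)=-\sum_{k\ge1}\frac{b^k}k\sin2k\psi.$$

This function is bounded, real-analytic, and $h$-periodic in $t$. Moreover,

$$\partial_tw=2\omega\operatorname{Re}\big(Z\Psi'(Z)\big)=2\omega\operatorname{Re}\frac Z{1-Z}>-\omega.\tag{3.2}$$

Integrating first in $\varphi$, we find $(w\phi_1,\phi_1)=(w\phi_2,\phi_2)=0$ and $(w\phi_1,\phi_2)=-\beta$, where $\beta:=\frac14\int bF^2$. That is,

$$P(w\phi_1)=-\beta\phi_2,\qquad P(w\phi_2)=-\beta\phi_1.\tag{3.3}$$

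As $\delta\to0$ we have $\beta\to\frac12$. Since $\gamma>2\omega^2$, we can fix $\delta$ so that $\omega^2/\beta<\gamma$.

*Step 3: a simple eigenvalue.* Let $X$ be the space of functions $f\colon\mathbb R\to L^2(\mathbb R^d;\mathbb C)$ with $f(t+h)=-f(t)$, endowed with the norm of $L^2((0,h);L^2(\mathbb R^d))$. We write $f=\sum_{k\text{ odd}}\mathrm e^{\mathrm ik\omega t}f_k$.

For $\sigma\in\mathbb N$, let $\mathcal H_\sigma$ be the self-adjoint realization of $\mathcal H$ in the dilated domain $\sigma\Omega$, under the given boundary conditions. Functions on $\sigma\Omega$ are extended by zero. Define

$$\mathcal R_\sigma f:=\sum_{k\text{ odd}}\mathrm e^{\mathrm ik\omega t}(\mathrm ik\omega-\nu\sigma^2\mathcal H_\sigma)^{-1}(f_k|_{\sigma\Omega}),\qquad\mathcal Rf:=\sum_{k\text{ odd}}\frac{\mathrm e^{\mathrm ik\omega t}}{\mathrm ik\omega}Pf_k.$$

The operator $\mathcal R$ is compact. In the Appendix we show that

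$$|\mathcal R_\sigma-\mathcal R|_{\mathcal L(X)}\to0\quad\text{as }\sigma\to\infty.\tag{3.4}$$

Set $\mathcal Kf:=\mathcal R(wf)$ and $\mathcal K_\sigma f:=\mathcal R_\sigma(wf)$. The range of $\mathcal K$ lies in $PX$, and so do its generalized eigenvectors for nonzero eigenvalues. The space $PX$ is the orthogonal sum, over $j\in\mathbb Z$, of the planes with bases $(\mathrm e^{2\mathrm ij\omega t}\phi_1,\mathrm e^{2\mathrm ij\omega t}\phi_2)$. By (3.1) and (3.3), each plane is invariant under $\mathcal K=\partial_t^{-1}Pw$, with matrix

$$-\frac\beta\omega\begin{bmatrix}2\mathrm ij&-1\\1&2\mathrm ij\end{bmatrix}^{-1}\begin{bmatrix}0&1\\1&0\end{bmatrix}=\frac{-\beta}{\omega(1-4j^2)}\begin{bmatrix}1&2\mathrm ij\\2\mathrm ij&-1\end{bmatrix}.$$

The eigenvalues are $\pm\frac\beta\omega(1-4j^2)^{-1/2}$, which are purely imaginary unless $j=0$. Thus $\beta/\omega$ is an isolated, algebraically simple eigenvalue of $\mathcal K$.

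*Step 4: return to $\Omega$.* Take a small disk centered at $\beta/\omega$. By (3.4), the corresponding Riesz projections of $\mathcal K_\sigma$ converge in norm to that of $\mathcal K$ (cf. [8, Ch. IV, §3]). Hence, for large $\sigma$, the disk contains exactly one eigenvalue $1/\kappa_\sigma$ of $\mathcal K_\sigma$, and $\kappa_\sigma\to\omega/\beta$.

Since $\mathcal K_\sigma$ commutes with complex conjugation, this eigenvalue is real and has a real eigenfunction $q$. The identity $q=\kappa_\sigma\mathcal R_\sigma(wq)$ means that

$$\dot q=\nu\sigma^2\mathcal H_\sigma q+\kappa_\sigma wq\quad\text{in }\sigma\Omega,\qquad q(t+h)=-q(t).$$

Fix $\sigma$ so large that $0<\kappa_\sigma\omega<\gamma$, and set

$$a(x,t):=-1+\nu\sigma^2\big(Q(\sigma x)-2d\big)+\kappa_\sigma w(\sigma x,t),\qquad p(x,t):=q(\sigma x,t).$$

Then $\dot p=Ap+ap$, and $\partial_ta\ge-\gamma$ by (3.2). If $p$ vanished at some time, it would vanish at all earlier times by (2.2), and hence identically. So $p(t)\neq0$ for all $t$.

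For the last claim, take instead $\Psi(Z):=\sum_{k\ge0}(-1)^k(2k+1)^{-2}Z^{2k+1}$. Then $w$ is still bounded and odd in $\psi$, with the same first harmonic, so (3.3) is unchanged. Now $Z\Psi'(Z)=\arctan Z$, which gives $|\partial_tw|<\pi\omega/2$. Since $\kappa_\sigma$ can be taken arbitrarily close to $2\omega$, the condition $\gamma>\pi\omega^2$ suffices. $\square$

In the next theorem, $Bu$ is replaced by an arbitrary $H$-valued input $f$. This covers every set of actuators and every way of generating the input.

**Theorem 3.2.** *Let $d\ge2$, $\tau\ge0$, and $\gamma h^2>2\pi^2$. Let $(a,p)$ be as in Lemma 3.1, and let $y_0\in H$ satisfy $(y_0,p(0))_H\ne0$.*

*(i) Given $\alpha>0$, take the time-independent law*

$$\varrho:=(1-\vartheta)\delta_\tau+\vartheta\delta_{\tau+h},\qquad\vartheta:=(1+\mathrm e^{-\alpha h})^{-1}.$$

*There is $c>0$ such that, for every $f$, the solution of $\dot y+Ay+(a-\alpha)y=f^{[\varrho]}$, $y(0)=y_0$, satisfies*

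$$|y(t)|_H+\int_{t-\tau-h}^{t-\tau}|f(s)|_H\,\mathrm ds\ge c\,\mathrm e^{\alpha t},\qquad t\ge0.$$

*(ii) Let $\varrho$ be the point delay equal to $\tau$ when $\lfloor(t-\tau)/h\rfloor$ is even and to $\tau+h$ when it is odd. Then, for every $f$, the solution of $\dot y+Ay+ay=f^{[\varrho]}$, $y(0)=y_0$, does not converge to zero. The same is true for the hold of period $2h$.*

*Proof.* (i) The function $p_\alpha(t):=\mathrm e^{-\alpha t}p(t)$ is an adjoint state for $a-\alpha$, and $\vartheta p_\alpha(t)=-(1-\vartheta)p_\alpha(t-h)$. Hence

$$\tfrac{\mathrm d}{\mathrm dt}(y,p_\alpha)_H=(1-\vartheta)\big[(f(t-\tau),p_\alpha(t))_H-(f(t-h-\tau),p_\alpha(t-h))_H\big].$$

Since $f$ vanishes at negative times, integration gives

$$(y(t),p_\alpha(t))_H-(1-\vartheta)\int_{t-h}^t(f(s-\tau),p_\alpha(s))_H\,\mathrm ds=(y_0,p(0))_H.$$

The claim follows because $|p_\alpha(s)|_H\le\mathrm e^{-\alpha(t-h)}\max|p|_H$ for $s\in[t-h,t]$.

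(ii) For both laws, $f^{[\varrho]}=0$ on $[0,\tau)$. Also, $f^{[\varrho]}(t+h)=f^{[\varrho]}(t)$ whenever $t\in\tau+2kh+[0,h)$ for an integer $k\ge0$. As $p(t+h)=-p(t)$, the integral of $(f^{[\varrho]},p)_H$ over $\tau+2kh+[0,2h]$ vanishes. Thus $(y(\tau+2kh),p(\tau))_H=(y_0,p(0))_H$ for all $k$. $\square$

## 4. Stabilization

### 4.1. Averages of adjoint states

We shall use step inputs with step $\ell:=h/n$, for an integer $n\ge1$. The delay spreads each step over a window

$$J_j:=[j\ell,(j+n+1)\ell].$$

A *pulse family* is a sequence $(g_j)_{j\ge0}$ of measurable functions whose masses $m_j:=\int g_j$ satisfy

$$0\le g_j\le1_{J_j},\qquad m_j+\dots+m_{j+n}\ge\ell\quad\text{for all }j.\tag{4.1}$$

In case (a) of Assumption 2.4 we also require $m_{j+n}=m_j$.

**Lemma 4.1.** *Let Assumptions 2.3 and 2.4 hold, and let $\mu>0$. There are integers $N>n\ge1$ and a constant $c>0$, depending only on $(A,R,\gamma,h,\mu)$, with the following property. Set $T:=N\ell$. For every pulse family and every solution of (2.1) with $|p(T)|_H=1$ and $|p(0)|_H>\mathrm e^{-\mu T}$,*

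$$\max_{0\le j<N-n}\Big|\int_0^Tg_j(t)p(t)\,\mathrm dt\Big|_H\ge c.\tag{4.2}$$

*Proof in cases (a) and (b).* One-sided mollification in time preserves Assumption 2.3. The corresponding adjoint states converge in $C([0,T];H)$, by Duhamel's formula and dominated convergence. We may therefore work in the setting of Lemma 2.6.

We have $\int_0^T\Lambda<\mu T$ and $\Lambda\ge-R$. Hence there is a time $t_*$ with

$$T/2\le t_*<T,\qquad\Lambda(t_*)\le2\mu+R.\tag{4.3}$$

Call an index $j$ *active* if $m_j\ge\ell/(n+1)$. By (4.1), the first active index $j_0$ is at most $n$, and successive active indices differ by at most $n+1$. It suffices to find an active $j$ with

$$J_j\subset[0,t_*],\qquad\mathfrak d(J_j)\ge1/n.\tag{4.4}$$

Indeed, such an index satisfies $j<N-n$, and $|p(t)|_H\ge\mathrm e^{-(R+\mu)T}$ by (2.2). Normalizing the measure $g_j|p|_H\,\mathrm dt$ then gives (4.2) with $c=\frac\ell{n(n+1)}\mathrm e^{-(R+\mu)T}$.

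We now choose $n$ and $T$ in each case, and suppose that no active index satisfies (4.4).

*Case (a).* Take $n$ from Lemma 2.7 with $C_0:=2\mu+R+2\gamma h$. All the indices $j_0+in$ are active, and their windows start at $t_i:=j_0\ell+ih$. For $T\ge6h$, let $I\ge0$ be the largest index with $t_{I+2}\le t_*$. Then $I+1>\frac T{2h}-3$.

By (2.3) and (4.3), $\Lambda(t_{I+1})$ and $\Lambda(t_{I+2})$ are at most $C_0$. Applying Lemma 2.7 and (2.3) successively for $i=I,I-1,\dots,0$, we get

$$\Lambda(t_i)\le\Lambda(t_{i+1})+\gamma h-\frac{2\pi^2}h-\frac2n\le\Lambda(t_{i+1})-\frac2n.$$

Each step preserves the bound by $C_0$ that the following steps need. Thus $-R\le\Lambda(t_0)\le C_0-2(I+1)/n$. This is impossible once $\frac T{2h}-3\ge\frac n2(C_0+R)$.

*Case (b).* Choose $n$, and then $T$, so that

$$\gamma':=\frac{16\pi^2}{9h^2}\Big(\frac{n-1}{n+1}\Big)^2>\gamma,\qquad(\gamma'-\gamma)\frac T2>3\gamma'h+2\mu+2R.$$

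The active windows contained in $[0,t_*]$ cover an interval of length $D\ge t_*-3h>0$. On each of them the curve $e$ has length at least $\pi(1-\frac1n)$, by (2.4) and $\sin\frac\pi{2n}\ge\frac1n$.

Take a minimal subcover, consisting of $k$ windows, and let $\chi$ be the sum of their indicator functions. By minimality, $\chi\in\{1,2\}$ on the covered interval, so $\chi^2=3\chi-2$ there. Using $D(3x-2D)\le\frac98x^2$, we find

$$\int\chi^2=3k(h+\ell)-2D\le\frac{9k^2(h+\ell)^2}{8D}.$$

Since $\int\chi|\dot e|_H\ge k\pi(1-\frac1n)$, the Cauchy–Schwarz inequality gives

$$2\int_0^{t_*}|\dot e|_H^2\ge\gamma'D\ge\gamma'(t_*-3h).$$

By (2.3) and (4.3), the left-hand side is at most $\gamma t_*+2\mu+2R$. This contradicts the choice of $T$. $\square$

*Proof in case (c).* We may take $\Omega=(0,1)$. Extend $a$ evenly to the circle $\mathbb R/2\mathbb Z$. Extend $p$ oddly under Dirichlet conditions and evenly under Neumann conditions. Let $\mathcal N(p(t))$ be the number of zeros of $p(t)$ on the circle.

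We use Angenent's theorem [2, Thm. C] for periodic boundary conditions and a bounded potential, with time reversed. It states that, if $p(0)\ne0$, then $\mathcal N(p(t))$ is finite and nondecreasing on $[0,T)$. Moreover, if $p(t')$ has a multiple zero, then $\mathcal N(p(s))<\mathcal N(p(t))$ whenever $s<t'<t$.

We also use a standard consequence of the Aubin–Lions lemma and parabolic smoothing. Suppose that $|a_k|\le R$ and $|p_k(T)|_H=1$. Then, along a subsequence, $a_k\to a$ weakly-$*$, and $p_k\to p$ in $L^2((0,T);H)$ and in $C([0,T'];C^1(\overline\Omega))$ for all $T'<T$. The limit solves (2.1) with $|p(T)|_H\le1$.

*Step 1.* There is an integer $N_0$ such that every adjoint state on $[0,h]$ with $|a|\le R$ satisfies

$$|p(0)|_H\ge\mathrm e^{-(2\mu+R)h}|p(h)|_H>0\quad\Longrightarrow\quad\mathcal N(p(0))\le N_0.\tag{4.5}$$

Otherwise, take such states with $|p_k(h)|_H=1$ and $\mathcal N(p_k(0))\to\infty$. A limit $p$ has $p(0)\ne0$, so at some $t\in(0,h)$ all its zeros are simple. Then $\mathcal N(p_k(0))\le\mathcal N(p_k(t))=\mathcal N(p(t))$ for large $k$, a contradiction.

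*Step 2.* Take $n=1$ and $N=8N_0+10$, and suppose that (4.2) fails for every $c>0$. We pass to a limit, weakly-$*$ for the functions $g_j$. This gives a pulse family and an adjoint state with

$$|p(T)|_H\le1,\qquad|p(0)|_H\ge\mathrm e^{-\mu T},\qquad\int g_jp=0\quad\text{for }j<N-1.$$

The $N$ increments of $\log|p|_H$ over the intervals $[ih,(i+1)h]$ are each at least $-Rh$, and their sum is at most $\mu Nh$. So one of them, with $i\ge N/2$, is at most $(2\mu+R)h$. By (4.5), $\mathcal N(p(ih))\le N_0$.

Let $v(t):=\partial_xp(0,t)$ in the Dirichlet case and $v(t):=p(0,t)$ in the Neumann case. Then $v$ is continuous on $[0,T)$, and $x=0$ is a multiple zero of $p(t)$ whenever $v(t)=0$.

For $j=1,5,\dots,4N_0+1$, we have $\int(g_j+g_{j+1})v=0$ and $\int(g_j+g_{j+1})\ge h$. Hence $v$ vanishes in each of the $N_0+1$ disjoint intervals $[jh,(j+3)h]\subset(0,ih)$. Angenent's theorem gives $\mathcal N(p(ih))\ge N_0+1$, a contradiction. $\square$

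### 4.2. A predictor-based feedback input

Fix $n$, $N$, and $T$ as in Lemma 4.1, and set $s_k:=kT+\tau$. At time $kT$ we choose a vector $v_k=(v_{k,j})_{0\le j<N-n}$ of input values and send

$$u(t):=\begin{cases}v_{k,j},&t\in I_{k,j}:=kT+[j\ell,(j+1)\ell),\quad0\le j<N-n,\\0,&t\in[(k+1)T-h,(k+1)T).\end{cases}\tag{4.6}$$

For all $j\ge0$, let $g_{k,j}:=(1_{I_{k,j}})^{[\varrho]}$. Then $0\le g_{k,j}\le1_{s_k+J_j}$, and

$$g_{k,j}+\dots+g_{k,j+n}=1\quad\text{on }s_k+[(j+n)\ell,(j+n+1)\ell).$$

If $\varrho$ is $h$-periodic, then also $g_{k,j+n}(t+h)=g_{k,j}(t)$. Thus $(g_{k,j}(s_k+\cdot))_j$ is a pulse family.

Only $v_k$ acts during $(s_k,s_{k+1})$. With $U_k:=U(s_{k+1},s_k)$, we therefore have

$$y(s_{k+1})=U_ky(s_k)+G_kv_k,\qquad G_kv:=\sum_{j<N-n}\int_{s_k}^{s_{k+1}}g_{k,j}(t)U(s_{k+1},t)Bv_j\,\mathrm dt.$$

Given a state estimate $\widehat y(kT)$, we use the predictor of [9],

$$Y_k:=U(s_k,kT)\widehat y(kT)+\int_{kT}^{s_k}U(s_k,t)Bu^{[\varrho]}(t)\,\mathrm dt.$$

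It involves only inputs sent before time $kT$. For a parameter $\varepsilon>0$, the feedback is

$$v_k:=-G_k^*(G_kG_k^*+\varepsilon^2\mathbf 1)^{-1}U_kY_k.\tag{4.7}$$

At time $kT$ it requires $a$ and $\varrho$ on $[kT,kT+\tau+T]$.

**Theorem 4.2.** *Let Assumptions 2.3–2.5 hold, and let $\mu>0$. There is $M_0$, depending only on $(A,R,\gamma,h,\mu)$ and on the sequence $(B_M)$, with the following property. For $B=B_M$ with $M\ge M_0$, there are $\varepsilon>0$ and $C>0$ such that the solution of (1.1) with the input (4.6)–(4.7) satisfies*

$$|y(t)|_H+|u(t)|\le C\mathrm e^{-\mu t}|y_0|_H+C\sum_{0\le kT\le t}\mathrm e^{-\mu(t-kT)}|\widehat y(kT)-y(kT)|_H,\qquad t\ge0.\tag{4.8}$$

*The constant $C$ depends only on $(A,R,\gamma,h,\mu,B,\tau)$.*

*Proof.* We first show that, for a suitable $\varepsilon$ and all $k$,

$$|U_k^*z|_H^2\le\mathrm e^{-2\mu T}\big(|z|_H^2+\varepsilon^{-2}|G_k^*z|^2\big),\qquad z\in H.\tag{4.9}$$

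Let $|z|_H=1$ and $p(t):=U(s_{k+1},t)^*z$. Then $U_k^*z=p(s_k)$ and $(G_k^*z)_j=B^*z_j$, where $z_j:=\int g_{k,j}p$. If $|p(s_k)|_H\le\mathrm e^{-\mu T}$, there is nothing to prove.

Otherwise, Lemma 4.1 gives an index $j$ with $|z_j|_H\ge c$. By (2.2), $z_j/|z_j|_H\in\mathcal S_\Gamma$, with $\Gamma:=T^{1/2}C_{R,T}/c$. Assumption 2.5 and compactness give $M_0$ such that $|B_M^*\,\cdot\,|\ge c_M>0$ on $\mathcal S_\Gamma$ for each $M\ge M_0$. Thus $|G_k^*z|\ge c\,c_M$. Since $|U_k^*z|_H\le\mathrm e^{RT}$, inequality (4.9) holds with $\varepsilon:=c\,c_M\mathrm e^{-(R+\mu)T}$.

Set $\Theta:=G_kG_k^*+\varepsilon^2\mathbf 1$. In operator norm, (4.9) and the definition of $\Theta$ give

$$|\Theta^{-1/2}U_k|\le\varepsilon^{-1}\mathrm e^{-\mu T},\qquad|\Theta^{-1/2}|\le\varepsilon^{-1},\qquad|G_k^*\Theta^{-1/2}|\le1.$$

Since $U_kY_k+G_kv_k=\varepsilon^2\Theta^{-1}U_kY_k$, it follows that

$$|U_kY_k+G_kv_k|_H\le\mathrm e^{-\mu T}|Y_k|_H,\qquad|v_k|\le\varepsilon^{-1}|Y_k|_H.$$

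Let $\eta_k:=\widehat y(kT)-y(kT)$. Duhamel's formula gives $Y_k-y(s_k)=U(s_k,kT)\eta_k$. Therefore

$$|y(s_{k+1})|_H\le\mathrm e^{-\mu T}|y(s_k)|_H+2\mathrm e^{R(T+\tau)}|\eta_k|_H.\tag{4.10}$$

On $[0,s_0]$ we have $|y|_H\le\mathrm e^{R\tau}|y_0|_H$. Both $|y|_H$ on $[s_k,s_{k+1}]$ and $|u|$ on $[kT,(k+1)T)$ are bounded by a fixed multiple of $|y(s_k)|_H+|\eta_k|_H$. Iterating (4.10) yields (4.8). $\square$

**Corollary 4.3.** *Let $d\ge2$, $\tau\ge0$, and $0\le\gamma<\infty$. The following statements are equivalent.*

1. *The pair $(a,\varrho)$ is stabilizable for every bounded $a$ with $\partial_ta\ge-\gamma$ and every time-independent law $\varrho$ on $[\tau,\tau+h]$.*
2. *The same holds for every $h$-periodic law on $[\tau,\tau+h]$, with any prescribed exponential rate.*
3. *$\gamma h^2\le2\pi^2$.*

*Proof.* Statement 3 implies statement 2 by Theorem 4.2, with $\widehat y=y$ and the actuators of Section 6. Statement 2 implies statement 1. If statement 3 fails, then Theorem 3.2(i) contradicts statement 1, because $\partial_t(a-\alpha)\ge-\gamma$. $\square$

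## 5. Exponential observers

Suppose that only $Wy+\zeta$ is measured, where $W=W_S$ and $\zeta$ is a bounded measurement error. Following [9], we take

$$\dot{\widehat y}+A\widehat y+a\widehat y=Bu^{[\varrho]}-\lambda W^*(W\widehat y-Wy-\zeta),\qquad\widehat y(0)=\widehat y_0.\tag{5.1}$$

**Theorem 5.1.** *In the setting of Theorem 4.2, let $S$ and then $\lambda$ be large enough, independently of $\tau$ and $\varrho$. Then the closed-loop system (1.1), (4.6), (4.7), (5.1) satisfies, with $\eta:=\widehat y-y$,*

$$|y(t)|_H+|\eta(t)|_H+|u(t)|\le C\mathrm e^{-\mu t}\big(|y_0|_H+|\eta(0)|_H\big)+C|\zeta|_{L^\infty(0,t)},\qquad t\ge0,$$

*where $C$ is independent of $(y_0,\widehat y_0,\zeta)$.*

*Proof.* Let $\Gamma^2:=R+2\mu$. For large $S$ we have $|W\,\cdot\,|\ge c_S>0$ on $\mathcal S_\Gamma$. Let $\lambda\ge\Gamma^2c_S^{-2}$. Considering separately $|z|_V>\Gamma|z|_H$ and $|z|_V\le\Gamma|z|_H$, we find

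$$|z|_V^2+(az,z)_H+\lambda|Wz|^2\ge2\mu|z|_H^2,\qquad z\in V.\tag{5.2}$$

The error solves $\dot\eta+A\eta+a\eta+\lambda W^*W\eta=\lambda W^*\zeta$. Hence

$$|\eta(t)|_H\le\mathrm e^{-2\mu t}|\eta(0)|_H+\tfrac\lambda{2\mu}|W|\,|\zeta|_{L^\infty(0,t)}.$$

We insert this in (4.8) and sum the geometric series. $\square$

## 6. Satisfiability of the assumptions

We take rescaled indicator functions as actuators and sensors, in the manner of [9, Sect. 6]. Fix a nonempty open set $O\subset(0,1)^d$. The actuators defining $B_M$ are the indicator functions of the sets $M^{-1}(k+O)$, for those $k\in\mathbb Z^d$ with $M^{-1}(k+(0,1)^d)\subset\Omega$. The operator $W_S$ returns the integrals over an analogous family, built from a possibly different open set. The actuators cover at most the fraction $|O|$ of $\Omega$, which may be arbitrarily small.

**Lemma 6.1.** *These operators satisfy Assumption 2.5.*

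*Proof.* Suppose that $B_M^*z_M=0$ with $z_M\in\mathcal S_\Gamma$, along a sequence $M\to\infty$. We may assume that $z_M\to z$ in $H$, with $|z|_H=1$. For $\phi\in C_c^\infty(\Omega)$, set

$$\phi_M:=\sum_k\phi(k/M)\,1_{M^{-1}(k+O)}.$$

For large $M$ this function lies in the range of $B_M$, and it converges weakly to $|O|\phi$. Thus $|O|(z,\phi)_H=\lim(z_M,\phi_M)_H=0$. Since $\phi$ is arbitrary, $z=0$, a contradiction. The argument for $W_S$ is the same. $\square$

**Remark 6.2.** The coefficients in Theorem 3.2 are smooth and bounded on $\overline\Omega\times\mathbb R$, so [9, Assumptions 2.2–2.4] hold. By (5.2) and its analogue for $B_M^*$, [9, Assumptions 2.5 and 2.6] also hold, with $K=-\lambda B_M^*$ and $L=-\lambda W_S^*$. These equations can therefore be stabilized under every single constant delay, however long. They cannot be stabilized under the mixture, or the alternation, of two delays given in Theorem 3.2.

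## 7. Concluding remarks

For reaction–diffusion equations in dimension at least two with $\partial_ta\ge-\gamma$, $\gamma>0$, the stabilizability result of [9] extends to time-independent distributed delays exactly up to the spread $h_*=\pi\sqrt{2/\gamma}$. This is a worst-case threshold over bounded coefficients of any size, and the example uses a deep potential well. The positive results do not cover convection terms, and they may require more actuators than a single delay does.

Three related critical values of $\gamma h^2$ are bounded here but not determined:

- For arbitrary time-varying laws, the value lies in $[\frac{16}9\pi^2,2\pi^2]$, which fixes the critical spread to within about six percent.
- For the hold of period $h$, it lies in $[2\pi^2,8\pi^2]$.
- For time-independent laws under the two-sided bound $|\partial_ta|\le\gamma$, it lies in $[2\pi^2,\pi^3]$.

## Appendix

We prove (3.4). Norms and scalar products are those of $L^2(\mathbb R^d)$. Take any sequences $f_\sigma$ and $s_\sigma\in\mathbb R$ with $|f_\sigma|\le1$ and $|s_\sigma|\ge\omega$, and set

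$$v_\sigma:=(\mathrm is_\sigma-\nu\sigma^2\mathcal H_\sigma)^{-1}(f_\sigma|_{\sigma\Omega}).$$

By Parseval's identity, it suffices to show that $v_\sigma-(\mathrm is_\sigma)^{-1}Pf_\sigma\to0$.

The spectral theorem gives $|v_\sigma|\le\omega^{-1}$ and $|\mathcal H_\sigma v_\sigma|\le(\nu\sigma^2)^{-1}$. Hence

$$\int_{\sigma\Omega}\big(|\nabla v_\sigma|^2+Q|v_\sigma|^2\big)=(\mathcal H_\sigma v_\sigma,v_\sigma)+2d|v_\sigma|^2$$

is bounded. Every ball lies in $\sigma\Omega$ for large $\sigma$, and $Q\to\infty$ at infinity. By Rellich's theorem, $(v_\sigma)$ is therefore precompact in $L^2(\mathbb R^d)$. Each limit point $v$ solves $\mathcal Hv=0$ in the sense of distributions, and testing with Hermite functions shows that $v=Pv$. Consequently,

$$(\mathbf 1-P)v_\sigma\to0.\tag{A.1}$$

Next, let $\phi\in\{F\cos\varphi,F\sin\varphi\}$. Choose $\chi\in C_c^\infty(\Omega)$ equal to $1$ near $0$, and set $\phi^\sigma:=\chi(\cdot/\sigma)\phi$. Since $\mathcal H\phi=0$, and $\phi$ and $\nabla\phi$ have Gaussian decay, we have $\phi^\sigma\to\phi$ and $\sigma^2\mathcal H\phi^\sigma\to0$. Testing the equation for $v_\sigma$ with $\phi^\sigma$ gives

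$$(v_\sigma,\phi^\sigma)-(\mathrm is_\sigma)^{-1}(f_\sigma,\phi^\sigma)=(\mathrm is_\sigma)^{-1}\nu\sigma^2(v_\sigma,\mathcal H\phi^\sigma)\to0.$$

Thus $Pv_\sigma-(\mathrm is_\sigma)^{-1}Pf_\sigma\to0$. Together with (A.1), this proves (3.4). $\square$
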